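# The Total Cost of Strongly Convex Federated Learning under Additive Cryptography

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure aggregation and additive homomorphic encryption charge for every bit that they sum. Sketches shorten a round of Federated Learning (FL), but they may increase the number of rounds. We determine the cost of the whole training run. Suppose that the global loss on $\mathbb{R}^d$ is 1-strongly convex, that each client knows a smoothness matrix of its own loss, and that the sum of these matrices has eigenvalues at most $\lambda_1\ge\dots\ge\lambda_d$. Put $\Phi=\sum_i\min\{i,\sqrt{\lambda_i}\}$. We show that $\Phi\,d^{o(1)}$ aggregated bits per client suffice, provided that the logarithms of $\lambda_1$, the number of clients and the inverse accuracy are $d^{o(1)}$. The loss need not be quadratic. Conversely, for every such spectrum, $\Phi/(\log d)^{O(1)}$ bits are necessary. The protocol rests on two techniques: (i) a hierarchy of Hadamard sketches that is drawn once, and (ii) lazy cutting, which combines cutting planes with acceleration so that their costs add. It assumes exact local gradients and full participation, and it does not optimize rounds or local computation.**

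## I. INTRODUCTION

In Federated Learning (FL), clients train a common model without pooling their data. Their messages are often protected by secure aggregation [2] or additive homomorphic encryption [3]. Either method outputs only a sum of integer vectors, at a cost that grows with the length of those vectors.

FedSSA [1] shortens the vectors with a quantized Subsampled Randomized Hadamard Transform (SRHT), which it redraws every round. A compression ratio $r$ makes a round $r$ times shorter. However, the step size allowed by its convergence theorem falls roughly as $1/r$. This leaves open the question that motivates compression: *how few bits can pass through the cryptographic layer during an entire training run?*

We answer this question for strongly convex losses whose curvature is bounded by a matrix that the clients hold in shares. If that matrix has eigenvalues at most $\lambda_1\ge\dots\ge\lambda_d$, in units of the strong convexity constant, the answer is

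$$\Phi=\sum_{i=1}^d\min\{i,\sqrt{\lambda_i}\}. \tag{1}$$

Our main result, Theorem 3, attains (1) up to a factor $d^{o(1)}$ when the other parameters are at most $\exp(d^{o(1)})$. It covers non-quadratic losses such as regularized logistic regression. Theorem 4 gives a matching lower bound, up to logarithmic factors, for every spectrum.

The earlier bounds that we know for this class are $\sum_i\lambda_i$ from random sketches [4], at least $\sum_i\sqrt{\lambda_i}$ from accelerated coordinate methods [6], and $d^2$ from cutting planes [7]. The quantity $\Phi$ is never larger than these and can be polynomially smaller than all three. For example, suppose that $\sqrt d$ eigenvalues are polynomially large and the others are bounded. Then training costs as much as $d^{o(1)}$ uncompressed rounds.

The results concern communication only. They do not cover the nonconvex networks on which FedSSA was tested, and they say nothing about what the decrypted sums reveal.

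## II. BACKGROUND AND MOTIVATION

### A. Federated Learning

There are $K\ge2$ clients. Client $u$ holds a differentiable loss $F^{(u)}$ on $\mathbb{R}^d$, $d\ge2$, and a symmetric matrix $A^{(u)}$. Put $F=\sum_uF^{(u)}$ and $A=\sum_uA^{(u)}$. A *profile* is a sequence $\kappa=\lambda_1\ge\dots\ge\lambda_d\ge1$.

**Assumption 1** (Curvature)**.** *For all $w,v\in\mathbb{R}^d$,*

$$\tfrac12\|v\|^2\le F(w+v)-F(w)-\langle\nabla F(w),v\rangle\le\tfrac12v^TAv .$$

*The $i$-th largest eigenvalue of $A$ is at most $\lambda_i$, and the minimizer $w_*$ of $F$ has norm at most 1.*

Such matrix bounds are used in [4], [5]. For logistic regression with local data matrices $X_u$ and regularizer $\|w\|^2/2$, one may take $A^{(u)}=X_u^TX_u/4+I/K$. No party needs to know $A$ or its eigenvectors.

The *training task* is to output, with probability at least $2/3$, a point within distance $\varepsilon\le1/10$ of $w_*$. Throughout, $L=\log_2(2dK\kappa/\varepsilon)$, and $C$ denotes a sufficiently large absolute constant. *With high probability* means with failure probability at most $2^{-CL}$.

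### B. Additive Protocols

In a round of an *additive protocol*, every client submits a vector in $\mathbb{Z}_q^m$, and all clients learn the sum. The parameters $m,q$ and the final output depend only on the sums seen so far and on common randomness. The *volume* is the worst-case total of $m\log_2q$ over all rounds. It counts the plaintext bits that each client submits and receives.

A vector is *public* if all clients know it. It is *shared* if it equals $\sum_ug^{(u)}$, where client $u$ knows $g^{(u)}$. For public $w$, both $\nabla F(w)$ and $Aw$ are shared. Public linear combinations of shared vectors are shared at no cost.

Real numbers are aggregated as in [1]. Each client scales its share by $\alpha$, rounds it to an adjacent integer and reduces it modulo $q$. If the total has magnitude at most $M$ and $q>2(\alpha M+K)$, it is recovered within $K/\alpha$. We call one such aggregation a *word*. Below, $M$ and $\alpha$ are $2^{O(L^2)}$, so a word has $O(L^2)$ bits. The inner product of a shared vector and a public vector costs one word.

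### C. Motivation

Suppose that $k$ known directions have very large curvature and the others have curvature at most $T^2$. Ignore logarithms. Cutting planes handle the first group with $k^2$ words, and acceleration handles the second with $dT$ words.

Nesting the methods, as in [8], multiplies their costs. It gives $T(k^2+d)$ or $k(k+dT)$ words. For a quadratic loss, a $k\times k$ Hessian block can be sent once and reused. For other losses, the inner problem changes at every outer step. Attaining (1) requires the cost $k^2+dT$ for these losses too.

## III. OVERVIEW

### A. Design Goals and Challenges

The protocol must use sums only, accept every loss in Assumption 1, and have volume close to $\Phi$. There are two obstacles.

**Challenge 1 (C1): Unknown directions.** Publishing $k$ eigenvectors costs $dk$ words, which may far exceed $\Phi$.

**Challenge 2 (C2): Reusing cuts.** Long blocks of variables can be updated only rarely. Each such update may undo the progress made by cutting planes in the short block.

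### B. Our Solution

**Sketch hierarchy.** For C1, sketches of increasing length split the model into blocks. Longer blocks have smaller curvature. The sketches are never redrawn, and the change of variables is never formed explicitly.

**Lazy cutting.** For C2, the clients keep every cut in shared form. A direction of a long block that affects many cuts is moved into the short block. Few directions qualify, and updates in the remaining directions preserve most of the progress.

### C. Architecture

The protocol first draws the sketches. It then runs $O(L)$ phases, each of which halves a bound on the optimality gap. Within a phase, lazy cutting proposes points. A cut generator answers each proposal with a cut, after making any sufficiently large improvements to the current model that it finds.

## IV. DESIGN

### A. Sketch Hierarchy

**Data structure.** Fix an integer $1\le J\le L$. For $0\le j\le J$, put

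$$\rho=\Phi^{1/(2J)},\qquad \nu_j=\Phi\rho^{-2j},\qquad m_j=\lceil CL^2\Phi/\sqrt{\nu_j}\rceil .$$

Since $d\le\Phi\le d^2$, we have $\rho\le d^{1/J}$ and $m_J\ge d$.

For $j<J$, let $S_j$ be an SRHT with $m_j$ rows. It pads its input to the least power of two $d'\ge d$, flips signs at random, and applies the normalized Hadamard matrix. It then samples $m_j$ entries with replacement and scales them by $\sqrt{d'/m_j}$. Let $S_J=I_d$.

**Blocks.** Starting from $A_{-1}=A$, define

$$A_j=\big(A_{j-1}^{-1}+S_j^TS_j/\nu_j\big)^{-1},\qquad P_j=A^{-1}A_{j-1}S_j^T .$$

Let $E_j$ be the domain of $P_j$, which we call *level $j$*, and let $E=E_0\oplus\dots\oplus E_J$. The component of $a\in E$ in $E_j$ is written $a^j$. Put

$$\sigma=2\sqrt{J+1},\qquad P\xi=\sigma\sum_jP_j\xi^j .$$

**Operations.** *Lifting* a public $y\in E_j$ makes $P_jy$ public. *Reading* a shared $g$ at level $j$ makes $P_j^Tg$ public.

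### B. Lazy Cutting

**Interface.** The procedure issues queries $\xi_s\in E$, together with approximations of $P\xi_s$. Each query is answered by a shared vector $g_s$, which defines the *cut* $a_s=P^Tg_s$. For given $G\ge1$ and $T_1\ge\dots\ge T_J\ge1$, the cuts must satisfy

$$\|a_s\|\le G,\qquad \|a_s^j\|^2\le T_j\quad(1\le j\le J). \tag{2}$$

**Parameters.** Let $D=m_0+1024J\sum_jT_j$. Let $n$ be the least power of two such that

$$n\ge32(J+1)\Lambda D,\qquad\text{where }\Lambda=\tfrac12\ln(2nG^2).$$

Put $\beta=n/32$, $\theta=\beta/(8J)$ and $\delta=1/(100J)$. Let $b_0=1$. For $j\ge1$, let $b_j$ be the largest power of two not exceeding $n/(2048JT_j)$.

**State.** The state consists of the cuts, a public subspace $V=E_0\oplus V_1\oplus\dots\oplus V_J$ with $V_j\subseteq E_j$, and a public offset $y\perp V$. Initially $V=E_0$ and $y=0$.

Let $\ell(t)$ equal $0$ for $t\le-3$, $(t+3)^2/2$ for $-3\le t\le-2$, and $t+5/2$ for $t\ge-2$. This function is convex, 1-Lipschitz and 1-smooth. Define

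$$U(\xi)=\frac\beta2\|\xi\|^2+\sum_s\ell(\langle a_s,\xi-\xi_s\rangle),\qquad \Psi(y)=-\ln\int_Ve^{-U(v+y)}\,dv .$$

Level $j$ is *deflated* if $\sum_s\langle a_s,e\rangle^2\le\theta$ for every unit vector $e\in E_j\cap V^\perp$.

**Protocol.** The procedure calls $\mathrm{Run}(J)$ exactly $n/b_J$ times, and so makes $n$ queries.

- $\mathrm{Run}(0)$ queries a point within $1/G$ of the mean of the density proportional to $e^{-U}$ on $y+V$. It stores the resulting cut.
- $\mathrm{Run}(j)$, for $j\ge1$, has three steps.
  1. Call $\mathrm{Run}(j-1)$ exactly $b_j/b_{j-1}$ times.
  2. Deflate level $j$ by successively adding to $V$ unit vectors $e\in E_j\cap V^\perp$ with $\sum_s\langle a_s,e\rangle^2\ge\theta/4$. After each addition, project $y$ onto $V^\perp$.
  3. Minimize $\Psi$ over $y^1,\dots,y^j$ to additive accuracy $\delta$.

### C. Cut Generation

A phase starts from a point $w_0$ and a bound $\Delta\ge F(w_0)-F(w_*)$. It works with

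$$f(w)=\big(F(w_0+\sqrt\Delta\,w)-F(w_0)\big)/\Delta$$

and keeps a current model $w$, initially $0$. Put $t_j=\sqrt{\nu_{j-1}}$, $\tau=1/t_1$ and $T_j=5000\sigma^2t_j$. Given $x\approx P\xi_s$, the generator proceeds as follows.

- **Mixing.** Let $z=(1-\tau)w+\tau x$ and aggregate an estimate $\hat t$ of $f(z)-f(w)$. If $\hat t\le-\tau/4$, set $w=z$ and start again. Otherwise put $\mu=1/2+\hat t/\tau$ and $g=4\nabla f(z)/\mu$.
- **Testing.** For each $j\ge1$, estimate $\|P_j^Tg\|^2$ by averaging $\langle g,P_j\gamma\rangle^2$ over $O(L)$ random sign vectors $\gamma$ whose lifts are stored. An estimate above $2000t_j$ is an *alarm*. On an alarm, set $w=z-P_jP_j^T\nabla f(z)/(3t_j^2)$, redraw the sign vectors of level $j$, and start again.
- **Answering.** If there is no alarm, return $g$.

After $n$ cuts, the phase outputs $w_0+\sqrt\Delta\,w$.

### D. Analysis of the Components

Put $\eta=2^{-CL^2}$ and $\Gamma=(CL^2)^J$. The next two theorems are proved in Appendix A.

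**Theorem 1.** *Under Assumption 1, the following hold with high probability.*

1. *$P_j^TAP_j\preceq3\nu_{j-1}I$ for $1\le j\le J$.*
2. *Every $w\in\mathbb{R}^d$ can be written as $\sum_{j=0}^JP_jy^j$ with $\|y^j\|^2\le2\|w\|^2$ for all $j$.*
3. *After a setup of $m_0^2$ words, a lift or a read at level $j$ costs $O(\Gamma m_j)$ words. Its error is at most $\eta$ times a public bound on the norm of its input.*

**Theorem 2.** *Assume the conclusions of Theorem 1, and let $G,T_1\le2^{O(L)}$. Suppose that every query of norm at most 30 receives a cut satisfying (2). Then, with high probability, all queries have norm at most 30, and no $\xi_*$ in the unit ball satisfies*

$$\langle a_s,\xi_s-\xi_*\rangle\ge3\quad\text{for all }s\le n. \tag{3}$$

*The procedure uses $L^{O(1)}\big(n^2+\Gamma\sum_{j\ge1}T_jm_j\big)$ words.*

### E. Analysis of the Total Cost

Theorems 3 and 4 are proved in Appendices B and C.

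**Theorem 3.** *For every profile and every integer $1\le J\le L$, an additive protocol solves the training task under Assumption 1 with volume*

$$\Phi\cdot d^{1/J}\cdot L^{O(J)} .$$

*It uses the profile only through $\Phi$ and $\kappa$.*

**Theorem 4.** *Let $d$ be sufficiently large and fix any profile. Consider a randomized protocol, additive or not, that solves the training task under Assumption 1 and whose output is determined by the messages and the common randomness. There is an instance in which two clients have convex quadratic losses, the others have zero loss, and those two clients send at least $\Phi/(\log d)^{O(1)}$ bits in the worst case.*

Choosing $J=\lceil\sqrt{\log d/\log L}\,\rceil$ gives the following.

**Corollary 1.** *If $L=d^{o(1)}$, the least volume for the training task under Assumption 1 lies between $\Phi/(\log d)^{O(1)}$ and $\Phi\,d^{o(1)}$, for every profile.*

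## V. EVALUATION

We report no experiments. Table I compares the orders of the bounds on three profiles. It omits logarithmic factors and the factor $d^{o(1)}$ in our bound.

| Profile | $\sum\lambda_i$ | $\sum\sqrt{\lambda_i}$ | Cutting planes | $\Phi$ |
|---|---|---|---|---|
| $\lambda_i=(d/i)^4$ | $d^4$ | $d^2$ | $d^2$ | $d^{4/3}$ |
| $d^{1/2}$ values $d^4$, the rest $1$ | $d^{9/2}$ | $d^{5/2}$ | $d^2$ | $d$ |
| $d^{3/4}$ values $d^4$, the rest $d$ | $d^{19/4}$ | $d^{11/4}$ | $d^2$ | $d^{3/2}$ |

Table I: Total communication per client.

In the last row, the nested methods of Section II-C cost at least $d^2$ even when the eigenvectors are public. For the flat profile $\lambda_i=\kappa$, we have $\Phi=\Theta(d\min\{d,\sqrt\kappa\})$. There, compression gains at most logarithmic factors over the better of accelerated gradient descent and cutting planes.

## VI. RELATED WORK

**Sketched training.** FedSSA [1] supplies our aggregation primitive. The closest upper bounds are those of CORE [4]. It obtains $\tilde O(\operatorname{tr}A)$ scalars for strongly convex losses and states $\tilde O(\operatorname{tr}A^{1/2})$ for linear regression. Unlike our protocol, it does not ask clients to multiply by $A^{(u)}$. Accelerated coordinate descent [6] costs $\tilde O(\sum_i\sqrt{A_{ii}})$, and this sum is at least $\operatorname{tr}A^{1/2}$.

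**Techniques.** The hierarchy adapts the idea of recursive sketched preconditioning for linear systems [9], [10]. Its embedding estimate follows the standard analysis of the SRHT [14]. The choice between a descent step and a short gradient comes from linear coupling [11]. Accessing an expensive component less often is the idea of gradient sliding [12]. Redrawing test vectors after an alarm is a form of sketch switching [16]. To our knowledge, the amortization of cuts in Theorem 2 is new.

**Lower bounds.** The study of bit complexity in convex optimization goes back to [7]. Quadratic lower bounds for regression, without a prescribed spectrum, appear in [17], [18]. The bounds in [19], [20] count matrix-vector products. As in [19], we reduce an eigenvalue problem to regression. The proof also uses Newman's rational approximation [22], a Gaussian test vector as in [23], and anticoncentration on rectangles in the spirit of [24].

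## VII. CONCLUSION

For strongly convex FL with a shared smoothness matrix, $\sum_i\min\{i,\sqrt{\lambda_i}\}$ determines the total volume of additive aggregation, up to the factors in Corollary 1. In this sense, general losses cost no more than quadratic ones. It remains open whether the overhead can be made polylogarithmic, and whether the same volume is attainable when clients do not know smoothness matrices.

## APPENDIX A: PROOFS OF THEOREMS IN SECTION IV-D

### A. Proof of Theorem 1

**Embedding.** Put $Z_j=(A(A+\nu_jI)^{-1})^{1/2}$. Splitting the sum at $i=\sqrt{\nu_j}$ and using $\nu_j\le\Phi$ gives

$$\operatorname{tr}Z_j^2\le\sum_i\min\{1,\sqrt{\lambda_i/\nu_j}\}\le\sqrt{\nu_j}+\Phi/\sqrt{\nu_j}\le2\Phi/\sqrt{\nu_j}.$$

Let $j<J$ and fix an orthonormal eigenbasis of $A$. By Hoeffding's inequality, with high probability the signed Hadamard transform of every basis vector has all entries $O(\sqrt{L/d'})$.

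Condition on such signs. Then $Z_jS_j^TS_jZ_j$ is an average of $m_j$ independent rank-one positive semidefinite matrices. Each has mean $Z_j^2\preceq I$ and norm at most $b=O(L\Phi/\sqrt{\nu_j})$, where $b\ge1$. The matrix Bernstein inequality [15] bounds the probability of a deviation exceeding $1/2$ by $2d\exp(-\Omega(m_j/b))$. So, with high probability,

$$\|Z_jS_j^TS_jZ_j-Z_j^2\|\le1/2\quad\text{for all }j. \tag{4}$$

The case $j=J$ is trivial.

**Part 1.** Since $Z_jA^{-1}Z_j=(I-Z_j^2)/\nu_j$, inequality (4) gives $Z_jA_j^{-1}Z_j\succeq I/(2\nu_j)$. Hence

$$A_j\preceq2\nu_jZ_j^2\preceq2\nu_jI. \tag{5}$$

We also have $A^{-1}\preceq A_{j-1}^{-1}$, $Z_{j-1}^2\preceq Z_j^2$ and $\|S_jZ_j\|^2\le3/2$. Therefore, for $j\ge1$,

$$P_j^TAP_j\preceq S_jA_{j-1}S_j^T\preceq3\nu_{j-1}I. \tag{6}$$

**Part 2.** Put $R_j=A^{-1}A_j$, so that $R_{-1}=I$ and $P_j=R_{j-1}S_j^T$. Put

$$B_j=\nu_jI+S_jA_{j-1}S_j^T=\nu_jI+S_jAP_j .$$

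The Woodbury identity gives

$$R_j=R_{j-1}-P_jB_j^{-1}S_jAR_{j-1},\qquad R_j^T=R_{j-1}^T-AP_jB_j^{-1}S_jR_{j-1}^T. \tag{7}$$

Take $y^j=B_j^{-1}S_jA_{j-1}w$ for $j<J$, and $y^J=w$. The first identity telescopes to $w=\sum_jP_jy^j$. For $j<J$, the vector $y^j$ minimizes

$$(w-S_j^Ty)^TA_{j-1}(w-S_j^Ty)+\nu_j\|y\|^2,$$

and the minimum is $w^TA_jw$. By (5), $\|y^j\|^2\le2\|w\|^2$.

**Part 3.** The setup aggregates $B_0$. By (7), applying $R_0$ to a public vector then costs $m_0$ words.

For $j\ge1$, a product with $B_j$ costs one application of $R_{j-1}$ and $m_j$ words. By (6), the spectrum of $B_j/\nu_j$ lies in $[1,\chi]$, where $\chi=1+3\rho^2$. Let $\mathsf T_i$ be the Chebyshev polynomials. On this interval,

$$\frac1t=\frac1{\sqrt\chi}\Big(1+2\sum_{i\ge1}\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^i\,\mathsf T_i\Big(\frac{\chi+1-2t}{\chi-1}\Big)\Big).$$

Thus $p=O(\rho L^2)$ terms apply $B_j^{-1}$ with any prescribed accuracy $2^{-O(L^2)}$. An error in the three-term recurrence propagates through Chebyshev polynomials of the second kind, which are bounded by $p+1$ on $[-1,1]$. So each level magnifies errors and norms by at most $2^{O(L)}$. As $J\le L$, words of $O(L^2)$ bits give final error $\eta$.

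Let $c_j$ be the cost of applying $R_j$. Then $c_0=m_0$ and $c_j\le O(\rho L^2)(c_{j-1}+m_j)$. Since $m_{j+1}=\Theta(\rho m_j)$, induction gives $c_{j-1}\le(CL^2)^jm_j$. This bounds the cost of a lift.

For a read, the second identity in (7) turns the shared vector $R_{i-1}^Tg$ into the shared vector $R_i^Tg$. This step uses one sketch, one solve with $B_i$ and one lift at level $i$, so it obeys the same cost bound as $c_i$. Perform it for all $i<j$, and then aggregate $S_jR_{j-1}^Tg$. □

### B. Proof of Theorem 2

We use two facts on log-concave densities [13]. Their marginals are log-concave. Also, every closed halfspace containing the mean has probability at least $1/e$. We further use that the map $Q\mapsto-\ln\int e^{-Q}$ is monotone, commutes with adding constants, and is concave by Hölder's inequality.

It follows that $\Psi$ is $\beta$-strongly convex. It also inherits every upper bound on the curvature of $U$ in directions orthogonal to $V$. In particular, it is $2nG^2$-smooth.

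Lemmas 1–3 assume that the steps of $\mathrm{Run}$ have so far met their specifications. We implement those steps at the end. The *potential* is the value of $\Psi$ in the current state.

**Lemma 1.** *(a) A cut increases the potential by an amount in $[1/4,5]$. (b) If a unit vector $e$ is added to $V$, the new function $\Psi'$ satisfies*

$$0\le\Psi'(y)-\min_t\Psi(y+te)\le\Lambda .$$

*Proof.* (a) The increase is $-\ln\mathbb{E}\,e^{-\ell(X)}$, where $X=\langle a_s,\xi-\xi_s\rangle$ under the previous density. We have $|\mathbb{E}X|\le1$. Thus each of the events $X\ge-1$ and $X\le1$ has probability at least $1/e$. Since $\ell(-1)=3/2$ and $\ell(1)=7/2$, the expectation lies between $e^{-9/2}$ and $1-(1-e^{-3/2})/e<e^{-1/4}$.

(b) Compare $\int e^{-\Psi(y+te)}dt$ with Gaussian integrals of curvatures $\beta$ and $2nG^2$, and use $\beta\ge2\pi$. □

**Lemma 2.** *At all times, $\dim V\le D$ and the potential lies in $[0,6n]$. All queries have norm at most 30.*

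*Proof.* The vectors added at level $j$ are orthonormal. Each accounts for at least $\theta/4$ of $\sum_s\|a_s^j\|^2\le nT_j$. So there are at most $1024JT_j$ of them, and $\dim V\le D$.

The cuts contribute at most $5n$ to the potential. The initial value and the additions contribute at most $\Lambda D$. Inexact minimizations contribute at most $\delta Jn$. The total is at most $6n$. The potential is nonnegative because $U\ge\beta\|\xi\|^2/2$.

The same inequality and $\beta\ge4\pi$ give $\mathbb{E}\exp(\beta\|\xi\|^2/4)\le e^{\Psi(y)}$ under the current density. Hence $\mathbb{E}\|\xi\|^2\le24n/\beta=768$, which bounds the queries. □

The next lemma is the key step. It shows that moving a long block preserves almost all the progress made while that block was frozen.

**Lemma 3.** *Put $\omega=1/(2J)$. Consider a call of $\mathrm{Run}(j)$, $j\ge1$. Suppose that its first step increases the potential by $I$ and adds $k$ vectors to $V$. Then the whole call increases the potential by at least*

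$$(1-\omega)I-\Lambda k-2b_j^2T_j/\beta-3\delta .$$

*Proof.* When the call begins, levels $1,\dots,j$ are deflated and $(y^1,\dots,y^j)$ is $\delta$-optimal. Indeed, this holds initially and after every call at level $j$ or above. Let $\Psi_0$ be the starting potential and $z_0$ the starting value of $y^j$. In this proof, $V$ denotes the starting subspace, and offsets above level $j$ are fixed.

Let $\mathcal M$ be the operation that applies $-\ln\int_V\exp(-\,\cdot\,)$ and then minimizes over the offsets below level $j$. It is monotone and concave, and it commutes with adding constants. For $z\in E_j\cap V^\perp$, write the function $U$ at the end of the call as

$$\tfrac\beta2\|z\|^2+Q_z+N_z .$$

Here $N_z\ge0$ is the sum of the $b_j$ new penalties, and $Q_z$ contains the remaining terms. Both are functions of the variables that $\mathcal M$ eliminates. Define

$$\varphi(z)=\mathcal M[Q_z],\qquad\varphi_+(z)=\mathcal M[Q_z+N_z],\qquad\gamma=\varphi_+(z_0)-\varphi(z_0).$$

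The function $\varphi$ is convex. After the first step the lower offsets are $\delta$-optimal, so Lemma 1(b) gives

$$\gamma\ge I-\delta-\Lambda k. \tag{8}$$

Fix $z$. Put $r=\|z-z_0\|$ and $z'=z_0+(z-z_0)/\omega$, so that $z=(1-\omega)z_0+\omega z'$. Since level $j$ was deflated, $Q_z$ is $\theta$-smooth in $z$. By (2), $N_z$ is $b_j\sqrt{T_j}$-Lipschitz in $z$. Hence, pointwise,

$$Q_z+N_z\ge(1-\omega)(Q_{z_0}+N_{z_0})+\omega Q_{z'}-\frac{\theta r^2}{2\omega}-b_j\sqrt{T_j}\,r .$$

Apply $\mathcal M$. Using $(1-\omega)\varphi(z_0)+\omega\varphi(z')\ge\varphi(z)$ and $\theta/(2\omega)=\beta/8$, we get

$$\varphi_+(z)\ge\varphi(z)+(1-\omega)\gamma-\beta r^2/8-b_j\sqrt{T_j}\,r. \tag{9}$$

The function $\psi(z)=\varphi(z)+\beta\|z\|^2/2$ is $\beta$-strongly convex. Its minimum is at least $\Psi_0-\delta$, and $\psi(z_0)\le\Psi_0$. So its minimizer is within $\sqrt{2\delta/\beta}$ of $z_0$, and

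$$\psi(z)\ge\Psi_0-2\delta+\beta r^2/4 .$$

Combining this with (9) and minimizing over $r$ yields

$$\varphi_+(z)+\tfrac\beta2\|z\|^2\ge\Psi_0-2\delta+(1-\omega)\gamma-2b_j^2T_j/\beta .$$

By Lemma 1(b), enlarging $V$ at levels up to $j$ cannot lower the minimum over those levels. The final potential is therefore at least the right-hand side. Now apply (8). □

**Infeasibility of (3).** Let $I_j$ be the total increase of the potential over all calls of $\mathrm{Run}(j)$. Lemma 1 gives $I_0\ge n/4$. There are $n/b_j$ calls at level $j$, so Lemma 3 gives

$$I_j\ge(1-\omega)I_{j-1}-\Lambda D-64b_jT_j-3\delta n\ge(1-\omega)I_{j-1}-\Lambda D-\frac n{16J}.$$

Since $(1-\omega)^J\ge1/2$, the final potential is at least $n/16-J\Lambda D$.

Suppose that $\xi_*$ in the unit ball satisfies (3). All penalties vanish at $\xi_*$, so $\min U\le\beta/2$. Apply Lemma 1(b) repeatedly, starting from the zero subspace. This shows that the final potential is at most $n/64+\Lambda D+\delta$. The two bounds contradict $(J+1)\Lambda D\le n/32$.

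**Implementation.** The clients store lifts of each $y^j$ and of an orthonormal basis of each summand of $V$. They also store the inner products of these lifts with every $g_s$. From these data they compute $P\xi_s$ and the restriction of $U$ to $y+V$, with coefficient errors $2^{O(L)}\eta$. A new cut costs $D+J$ words. A new basis vector or offset at level $j$ costs $O(\Gamma m_j+n)$ words.

*Means.* The true and computed densities are both $\beta$-strongly log-concave. By the Talagrand and logarithmic Sobolev inequalities [25], their Wasserstein distance is at most

$$\beta^{-1}\big(\mathbb{E}\|\nabla U-\nabla\tilde U\|^2\big)^{1/2}.$$

Here $\tilde U$ is the computed function, the gradients are along $V$, and the expectation is under the true density. The moment bound in Lemma 2 makes this $2^{O(L)}\eta$ whenever $\Psi(y)=O(n)$. So the mean, and the numbers $q_s=\mathbb{E}\,\ell'(\langle a_s,\xi-\xi_s\rangle)$, are computed to that accuracy without communication.

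*Step 2.* Let $M$ be the compression of $\sum_sa_sa_s^T$ to $E_j\cap V^\perp$. A product with $M$ takes one lift, at most $n$ inner products and one read. Run $O(L)$ power iterations from a fresh Gaussian vector. If $\|M\|>\theta$, then with high probability the result has Rayleigh quotient at least $\theta/2$. The accumulated error $2^{O(L^2)}\eta$ is negligible when the constant in $\eta$ is large.

Project the result onto $E_j\cap V^\perp$, normalize it, and measure its quotient. If the measured value is at least $\theta/3$, add the vector and repeat. Otherwise stop.

*Step 3.* Levels $1,\dots,j$ are now deflated, so the curvature of $\Psi$ in these variables lies between $\beta$ and $\beta+J\theta\le2\beta$. Gradient descent with step $1/(2\beta)$ reaches accuracy $\delta$ in $O(L)$ steps, and it keeps $\Psi=O(n)$. The gradient at level $i$ is $\beta y^i$ plus the projection of $\sigma P_i^T\sum_sq_sg_s$ onto $V^\perp$. It takes one read.

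*Total.* Level $j$ has $O(JT_j)$ calls and additions, each costing $L^{O(1)}(\Gamma m_j+n)$ words. The cuts cost $O(n^2)$ words, and $T_j\le n$. This gives the stated bound. □

## APPENDIX B: PROOF OF THEOREM 3

Assume the conclusions of Theorem 1 and consider one phase. The function $f$ satisfies the two curvature inequalities of Assumption 1 with the same $A$. Let $v_*$ be its minimizer. Then $f(0)=0$, $f(v_*)\ge-1$ and $\|v_*\|^2\le2$. By Theorem 1(2), $v_*=P\xi_*$ for some $\|\xi_*\|\le1$.

**The tests are accurate.** For a fixed vector, $O(L)$ random sign vectors estimate its squared norm within a factor 2 with high probability. Fix one set of sign vectors, and consider the continuation of the protocol in which this set never raises an alarm. The vectors tested in that continuation are independent of the set. The real execution tests the same vectors up to and including the set's first alarm, after which the set is discarded.

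A union bound therefore covers the first $2^{O(L)}$ tests, and the counts below show that there are no more. Allowing for rounding, an alarm implies $\|P_j^Tg\|^2\ge800t_j$. Its absence implies $\|P_j^Tg\|^2\le5000t_j$.

**Restarts are few.** A restart in the mixing step lowers $f(w)$ by at least $\tau/5$. Otherwise $\mu>1/4$ and $f(z)\le f(w)+\tau\mu$.

Suppose that level $j$ raises an alarm. By Theorem 1(1), the descent step lowers $f(z)$ by at least

$$\frac{\|P_j^T\nabla f(z)\|^2}{6t_j^2}\ge\frac{800\mu^2}{96t_j}\ge\frac{2\mu}{t_j}.$$

Since $\tau\le1/t_j$, the value $f(w)$ drops by at least $1/(5t_j)$ after rounding. The total possible drop is 1. So there are at most $5t_1$ mixing restarts and at most $5t_j$ alarms at level $j$.

**The cuts satisfy (2).** The tests give $\|a_s^j\|^2\le T_j$. Since $f(w)\le0$, we have $\|w-v_*\|\le\sqrt2$. Also $\|P\|\le2^{O(L)}$, by (6) and $\|S_0\|^2\le2d$. Thus every query of norm at most 30 gives $\|a_s\|\le G$ for a public $G=2^{O(L)}$.

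**The gap halves.** Suppose that $f(w)-f(v_*)\ge1/2$ at the end of the phase. Then this holds throughout the phase. Convexity gives

$$(1-\tau)f(w)+\tau f(v_*)\ge f\big((1-\tau)w+\tau v_*\big)\ge f(z)+\tau\langle\nabla f(z),v_*-x\rangle .$$

Therefore

$$\langle\nabla f(z),x-v_*\rangle\ge\frac{f(z)-f(w)}\tau+\frac12 .$$

Up to rounding, the right-hand side is $\mu$. So every returned cut satisfies

$$\langle a_s,\xi_s-\xi_*\rangle\ge4-2^{O(L)}\eta\ge3,$$

which contradicts Theorem 2. Hence the phase halves $\Delta$. Starting from $w_0=0$ and $\Delta=\kappa/2$, $O(L)$ phases give a gap of at most $\varepsilon^2/2$. The output is then within $\varepsilon$ of $w_*$.

**Volume.** Both $m_0$ and $n$ are at most $L^{O(1)}\sqrt\Phi$. Moreover,

$$t_jm_j=O(L^2\rho\,\Phi).$$

The setup costs $m_0^2$ words. Each attempt of the generator costs $O(JL)$ words. An alarm at level $j$ costs $O(L\Gamma m_j)$ words, as does the initial lifting of that level's sign vectors. Together with Theorem 2, the total is $L^{O(1)}\Gamma\rho\,\Phi$ words.

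Each word has $O(L^2)$ bits, and $\rho\le d^{1/J}$. Aborting when the budget is exceeded makes the bound hold in the worst case. □

## APPENDIX C: PROOF OF THEOREM 4

Symbols introduced in this appendix are local to it. The two active clients can simulate the server and the other clients. We therefore consider two-party protocols with $b$ bits.

We show that training can count the negative eigenvalues of a shared matrix. Such counts determine an inner product that is expensive to estimate.

A *GOE matrix* of size $N$ is symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it.

### A. Inner Products and Eigenvalue Counts

**Lemma 4.** *There is a constant $\delta_0>0$ with the following property. Let the parties hold independent GOE matrices $X_1,\dots,X_M$ and $Y_1,\dots,Y_M$. Suppose that the transcript of a $b'$-bit protocol determines each $\operatorname{tr}(X_iY_i)$ within $\delta_0$ with probability at least $1-\delta_0$. Then $b'\ge MN^2/8$.*

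*Proof.* The variable $\operatorname{tr}(X_iY_i)$ has bounded fourth moment. Clip the estimates at a large constant and then take $\delta_0$ small. Each mean squared error is then at most 1. Fix the coins so that the average error is at most 1.

In the trace inner product, $\sqrt{N/2}\,X_i$ and $\sqrt{N/2}\,Y_i$ are standard Gaussian vectors of dimension $m=N(N+1)/2$. Given the transcript, the two inputs remain independent. Let $\Sigma_i,\Sigma_i'$ be the conditional covariances of these vectors. The conditional variance of their inner product is at least

$$\operatorname{tr}(\Sigma_i\Sigma_i')\ge m(\det\Sigma_i\det\Sigma_i')^{1/m}.$$

The transcript lowers the differential entropy of each input by at most $b'$ bits. Entropy is subadditive, and Gaussians maximize it for a given covariance. Hence $\sum_i\mathbb{E}\log_2\det\Sigma_i\ge-2b'$, and likewise for $\Sigma_i'$. Jensen's inequality gives

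$$1\ge(4m/N^2)\,2^{-4b'/(Mm)}\ge2\cdot2^{-4b'/(Mm)} .$$

Thus $b'\ge Mm/4$. □

Put $W_\pm=(X\pm Y)/\sqrt2$, and let $\mathcal N_\pm(t)$ count the eigenvalues of $W_\pm$ below $t$.

**Lemma 5.** *For large $N$, the values of $\mathcal N_\pm$ at $O(\log N)$ independent uniform points of $[-3,3]$ determine $\operatorname{tr}(XY)$ within $\delta_0$ with probability at least $1-\delta_0/2$.*

*Proof.* Both $W_\pm$ are GOE matrices, and they have norm at most 3 with probability $1-o(1)$. In that case, integration by parts gives

$$\operatorname{tr}(XY)=\tfrac12(\operatorname{tr}W_+^2-\operatorname{tr}W_-^2)=\int_{-3}^3t\,(\mathcal N_-(t)-\mathcal N_+(t))\,dt .$$

By [21, Corollary 4], the expected squared 2-Wasserstein distance from the empirical spectral measure of a GOE matrix to the semicircle law is $O(N^{-2}\log N)$.

Let $F_N$ and $F_{sc}$ be the two distribution functions. Integrating over the region between their graphs gives

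$$\int(F_N-F_{sc})^2\,dt=\iint2|v-F_{sc}(t)|\,dv\,dt\le\|F_{sc}'\|_\infty\int_0^1(F_N^{-1}-F_{sc}^{-1})^2\,dv .$$

The last integral is the squared Wasserstein distance. Hence $\mathbb{E}\int(\mathcal N_--\mathcal N_+)^2dt=O(\log N)$. The sample average at $s$ points therefore estimates the trace integral with mean squared error $O(\log N/s)$. Take $s=C\log N$. □

### B. Counting by a Singularity Test

**Lemma 6.** *Let party $u$ hold a symmetric $N\times N$ matrix $T^{(u)}$ of norm at most $1/2$. Let $1\le r\le N\le\Theta$ and $t\ge1$, and let $p$ be an integer with $3^p\ge\Theta$. Put $h=p(1+\lceil\log_2\Theta\rceil)$. Using common randomness, party $u$ can form a matrix $\mathcal L^{(u)}$ of norm $O(1)$, with at most $(h+1)N$ rows and columns, with the following property.*

*Suppose that $T=T^{(1)}+T^{(2)}$ is invertible, satisfies $\operatorname{tr}|T|^{-1}\le\Theta$, and has $N_-$ negative eigenvalues. Then, with probability $1-O(1/t)-e^{-\Omega(N)}$, the least singular value of $\mathcal L=\mathcal L^{(1)}+\mathcal L^{(2)}$ is*

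- *at most $3^{1-p}$ if $r>N_-$, and*
- *at least $1/(Cht^2\Theta)$ if $r\le N_-$.*

*Proof.* Let $c_1,\dots,c_h$ list $1,\frac12,\dots,2^{-\lceil\log_2\Theta\rceil}$ in this order, each repeated $p$ times. Draw an $N\times r$ matrix $G$ with independent centered Gaussian entries of variance $1/N$. Replace it by zero in the event $\|G\|>3$, which has probability $e^{-\Omega(N)}$.

For $v=(y,\psi_1,\dots,\psi_h)$, put $x_0=Gy$ and $x_j=\sqrt{c_j}\,\psi_j$. Define $\mathcal Lv=(e_1,\dots,e_{h+1})$ by

$$e_j=\frac{(c_jI+T)x_j-(c_jI-T)x_{j-1}}{\sqrt{c_j}}\quad(j\le h),\qquad e_{h+1}=x_h .$$

This matrix is affine in $T$ and block bidiagonal with bounded blocks. So it splits as required.

Work in an eigenbasis of $T$. Every eigenvalue $\tau$ satisfies $1/\Theta\le|\tau|\le1$. For $\tau>0$, put

$$\pi_j=\prod_{i\le j}\frac{c_i-\tau}{c_i+\tau}.$$

All factors have magnitude at most 1. The $p$ factors with $c_i\in(\tau/2,\tau]$ have magnitude at most $1/3$.

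*Case $r>N_-$.* Choose a unit vector $y$ such that $Gy$ lies in the positive eigenspace. Solve $e_1=\dots=e_h=0$ within that space. Then $\|\mathcal Lv\|=\|x_h\|\le3^{1-p}$.

*Case $r\le N_-$.* In the coordinate with eigenvalue $\tau$, let $E_\tau=\sum_j|e_j|$. The vector $E$ of these numbers has norm at most $\sqrt{h+1}\,\|\mathcal Lv\|$. We use $\sqrt c/(c+|\tau|)\le1/\sqrt{|\tau|}$.

For $\tau<0$, solving the recurrence backwards gives

$$|x_j|\le E_\tau/\sqrt{|\tau|}\quad(0\le j\le h),\qquad|\psi_j|\le2\Theta E_\tau .$$

For $\tau>0$, solving it forwards gives $|x_j|\le|\pi_jx_0|+E_\tau/\sqrt\tau$. Either $c_j>\tau/2$ or $|\pi_j|\le3^{-p}$. In both cases,

$$|\psi_j|\le2|x_0|/\sqrt\tau+2\Theta E_\tau .$$

Let $G_0$ consist of $r$ rows of $G$ belonging to negative eigenvalues. Let $G_+$ consist of the rows belonging to positive eigenvalues. Let $D_0,D_+$ be the corresponding diagonal matrices of the values $|\tau|$, and put $Z=G_0^{-1}D_0^{-1/2}$. The bound for negative eigenvalues gives $\|D_0^{1/2}G_0y\|\le\|E\|$. Therefore

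$$\|y\|\le\|Z\|\,\|E\|,\qquad\|\psi_j\|\le2\big(\|D_+^{-1/2}G_+Z\|+\Theta\big)\|E\|. \tag{10}$$

For a fixed vector $a$, the norm $\|G_0^{-1}a\|$ has the law of $\sqrt N\|a\|/|g|$, where $g$ is standard normal. So, for an independent standard Gaussian vector $\gamma$,

$$\Pr\big[\|Z\gamma\|\ge t\sqrt{N\Theta}/2\big]\le2/t .$$

Given $Z$, the Paley–Zygmund inequality shows that $\|Z\gamma\|\ge\|Z\|_F/2$ with probability at least $3/16$. Hence $\|Z\|_F\le t\sqrt{N\Theta}$ except with probability $11/t$.

The matrix $G_+$ is independent of $Z$, so

$$\mathbb{E}\big[\|D_+^{-1/2}G_+Z\|_F^2\mid Z\big]\le(\Theta/N)\|Z\|_F^2 .$$

Thus $\|D_+^{-1/2}G_+Z\|\le t^2\Theta$ except with further probability $t^{-2}$. Substituting in (10) gives $\|v\|\le Cht^2\Theta\|\mathcal Lv\|$. □

### C. The Reduction

Choose $k$ to maximize $k\min\{k,\sqrt{\lambda_k}\}$. This maximum is at least $\Phi/(1+\ln d)$. For a large constant $C_0$, put

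$$N=\big\lfloor\min\{k,\sqrt{\lambda_k}\}/(\log d)^{C_0}\big\rfloor .$$

If $N<\log d$, then $\Phi\le d(\log d)^{O(1)}$. Take the identity as Hessian and let $w_*$ be uniform in the unit ball. Comparing volumes gives $2^b\varepsilon^d\ge2/3$, so $b\ge d$, which suffices. Assume from now on that $N\ge\log d$.

**Parameters.** For a threshold $s$ from Lemma 5, take $T=(W_\pm-sI)/12$, with the term $-sI/12$ assigned to the first party. Each share has norm at most $1/2$ when $\|X\|,\|Y\|\le3$. A party whose share is larger replaces it by zero.

Let $\zeta=1/(C\log d)$. With probability at least $1-\zeta$, the threshold is at distance at least $\zeta/N$ from every eigenvalue. The expectation of $\operatorname{tr}|T|^{-1}$ restricted to this event is $O(N\log d)$. By Markov's inequality, the hypothesis of Lemma 6 holds with $\Theta=O(N\log^2d)$, except with probability $2\zeta$. Use $t=C\log^2d$ and $p=\lceil C\log d\rceil$, so that $h=O(\log^2d)$.

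**Training instances.** Give the parties the convex quadratic forms

$$Q^{(1)}(v,z)=\|\mathcal L^{(1)}v-z\|^2,\qquad Q^{(2)}(v,z)=\|\mathcal L^{(2)}v+z\|^2 .$$

Their sum is

$$\tfrac12\|\mathcal Lv\|^2+2\big\|z-\tfrac12(\mathcal L^{(1)}-\mathcal L^{(2)})v\big\|^2 .$$

Its least eigenvalue is therefore within constant factors of the squared least singular value of $\mathcal L$. Identify the forms with their matrices, and put

$$H^{(u)}=I/2+\kappa'Q^{(u)},\qquad\kappa'=C'(ht^2\Theta)^2,$$

where $C'$ is a large constant. Let $H=H^{(1)}+H^{(2)}$. When Lemma 6 succeeds, the least eigenvalue of $H$ is at most 2 if $r>N_-$, and at least 4 otherwise.

Place $M=\lfloor k/(2(h+1)N)\rfloor$ such blocks on the diagonal, one for each pair $(X_i,Y_i)$. On the remaining coordinates, give each party the Hessian $I/2$. Set $A^{(u)}=H^{(u)}$. At most $k$ eigenvalues of $H$ exceed 1. All of them are at most $N^2(\log d)^{O(1)}$, which is at most $\lambda_k$ for large $C_0$. So the curvature conditions hold even if some blocks fail Lemma 6.

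**Using the protocol.** Consider the losses $\frac12w^TH^{(u)}w-\langle a^{(u)},w\rangle$, with minimizer of norm at most 1. Run the protocol $O(\log d)$ times and select an output within $2\varepsilon$ of a majority of the outputs. This gives a point $w$ with error at most $1/2$, with probability at least $1-d^{-C}$.

Replacing $a^{(u)}$ by $2(a^{(u)}-H^{(u)}w)$ gives another valid instance, whose minimizer is twice the remaining error. After $O(\log d)$ such refinements, the parties have applied $H^{-1}$ to a public vector of norm at most 1 with error at most $d^{-C}$.

Apply $H^{-1}$ in this way $l=\lceil4\log_2d\rceil$ times to a public random unit vector. The errors only add, because $\|H^{-1}\|\le1$. In a block with least eigenvalue at least 4, the exact result has norm at most $4^{-l}$. In a block with least eigenvalue at most 2, it has norm at least $2^{-l}d^{-2}$ with probability $1-O(1/d)$. This performs the test of Lemma 6 in all blocks at once.

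**Conclusion.** Binary search on $r$, with a fresh $G$ in each test, gives the counts required by Lemma 5. Each block undergoes $O(\log^2d)$ tests. Our choices of $\zeta$ and $t$ make all its counts correct with probability at least $1-\delta_0/2$.

The reduction uses $b(\log d)^{O(1)}$ bits. Lemma 4 therefore gives

$$b(\log d)^{O(1)}\ge MN^2/8\ge\frac{k\min\{k,\sqrt{\lambda_k}\}}{(\log d)^{O(1)}}\ge\frac{\Phi}{(\log d)^{O(1)}} .\qquad\square$$
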